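# Local Linear Estimation with the Negative Weights Deleted: Consistency under a Packing Condition and the Need for a Second Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local linear estimator of a conditional distribution function becomes a genuine distribution function when its negative weights are deleted and the others are renormalized. We ask when this rule is consistent for an arbitrary law of the data. Assume that the bandwidth is deterministic, the kernel has compact support, the semi-metric satisfies a Besicovitch-type packing condition, and the locating functions lie in a fixed finite-dimensional space. The data may be independent, or dependent with conditional laws comparable to a fixed law. If the windows shrink while their expected counts diverge, the rule is consistent in $L^p$, $p\ge2$, for every response with a finite $p$-th moment. The second moment is necessary: under any weaker moment condition the rule can diverge in probability along a subsequence, even on the real line, where the local constant estimator needs only a first moment. With nearest neighbour bandwidths and the uniform kernel, the rule can collapse to a single neighbour. The main tool is an inequality of Caro–Wei type for leverages on a graph.

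**Keywords:** functional data, ergodic data, local linear estimator, conditional distribution function, negative weights, universal consistency.

**AMS Subject Classification:** 62G08; 62G20; 62R10; 05C69.

## 1 Introduction and motivations

Local linear smoothing was adapted to semi-metric spaces by Barrientos-Marin et al. [6], who replaced the linear term by a locating function. Ayad et al. [5] applied this construction to the conditional distribution function (CDF) of functional ergodic data. Their theorems concern the estimator with signed weights. In their simulation study, however, they remove the negative weights, which we read as setting them to zero in the numerator and the denominator. This paper asks what that step does to consistency.

For Euclidean covariates the same repair was proposed by Hansen [16]. It is asymptotically negligible at interior points of a smooth positive design density, and Das and Politis [9] discuss its drawbacks at the boundary. We know of no analysis for a general design. The functional literature, from [6] to the recent work of Matsuoka and Torrent [18], keeps the signed weights and imposes conditions on the local moments of the locating function.

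Some repair is needed for a distribution-free result. With a compactly supported kernel, the signed estimator can have infinite variance even under a uniform design (Seifert and Gasser [19]). Stone [20] obtained universal consistency by trimming the local linear weights against consistent probability weights, and Kohler [17] obtained it by bounding the fitted coefficients. Both devices bring in additional constants, whereas deletion has none.

After deletion the weights $W_j$ are probability weights, so one expects Stone's theorem [20] to apply. Its central hypothesis is

$$\mathbb E\sum_jW_j(X)f(X_j)\le C\,\mathbb Ef(X)\qquad\text{for all } f\ge0 .\tag{1.1}$$

The local constant estimator satisfies (1.1) in $\mathbb R^D$ and is universally consistent in $L^p$ for every $p\ge1$ (Devroye and Wagner [10]; see also [14]). We show that deletion behaves differently.

- Under the assumptions summarized in the abstract, the rule is universally consistent in $L^p$ for $p\ge2$ (Theorem 1). Nothing is assumed about the size, continuity or local moments of the locating function, which may be chosen from the data within a fixed finite-dimensional space.
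- On the real line with independent data, (1.1) can fail, and no moment condition weaker than the second suffices even for convergence in probability (Theorem 3).
- With nearest neighbour windows and the uniform kernel, consistency can fail for bounded responses (Theorem 4).

For dependent data, the weight of the $j$-th observation involves later covariates, which may depend on its response. The weighted errors are then not martingale differences. We handle this by a coupling, and use no theorem of [5].

Section 2 defines the estimator. Section 3 states the assumptions, the consistency theorem and a rate. Section 4 gives the two negative results. The proofs are in the Appendix.

## 2 Construction of the estimator

Let $\mathcal F$ be a standard Borel space with a jointly measurable, separable semi-metric $d$. The triangle inequality holds, but distinct points may be at distance zero. Balls $B(z,h)$ are closed. Let $\mu$ be a probability law on $\mathcal F$, and let $(F^x)$ be distribution functions such that $x\mapsto F^x(y)$ is Borel for the topology of $d$. We observe $(X_i,Y_i)_{i\le n}$. The pair $(X,Y)$ is independent of the sample, with $X\sim\mu$ and $Y\sim F^X$ given $X$.

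Put $K_j=K(d(x,X_j)/h)$, and call $\{j:K_j>0\}$ the *window* of $x$. Let $V_x$ be a finite-dimensional space of functions on $\mathcal F$ containing the constants. In [5], $V_x=\operatorname{span}\{1,\rho(\cdot,x)\}$, where the locating function satisfies $\rho(x,x)=0$. We fit a member of $V_x$ by least squares with weights $K_j$ and evaluate it at $x$.

Call $x$ *regular* if every $f\in V_x$ that vanishes at the covariates of the window also vanishes at $x$. In that case there is $f_x\in V_x$ with

$$\sum_jK_jf_x(X_j)f(X_j)=f(x)\qquad\text{for all } f\in V_x,\tag{2.1}$$

and the fitted value is linear in the responses, with weights $w_j=K_jf_x(X_j)$. These sum to one. For the space $V_x$ of [5], they are the weights of its formula (2.3). Deleting the negative ones gives

$$W_j(x)=\frac{(w_j)_+}{\sum_i(w_i)_+}.$$

If $x$ is not regular, we take $W_j=K_j/\sum_iK_i$, or $W_j=0$ if the window is empty. The estimators of $F^x(y)$ and of $m_g(x)=\int g\,dF^x$ are

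$$\widehat F^x(y)=\sum_jW_j(x)\,J\Big(\frac{y-Y_j}{h_J}\Big),\qquad \widehat m_g(x)=\sum_jW_j(x)\,g(Y_j).$$

Here $J$ is a distribution function, and $h_J=0$ means that the factor involving $J$ is replaced by $\mathbf 1\{Y_j\le y\}$.

## 3 Main results

### 3.1 Universal consistency

#### 3.1.1 Assumptions and notations

Let $\mathfrak F_i$ be the $\sigma$-field generated by the first $i$ pairs. The following assumptions involve constants $c,\kappa\in(0,1]$, $0<\gamma\le1\le\gamma'$ and integers $\alpha,k\ge1$, none of which depends on $n$.

**(A1) On the space.** Every ball of radius $h$ contains at most $\alpha$ points whose mutual distances exceed $ch$.

**(A2) On the process.** Almost surely, $\gamma\mu\le\mathbb P(X_i\in\cdot\mid\mathfrak F_{i-1})\le\gamma'\mu$ as measures. Given $\mathfrak F_{i-1}$ and $X_i$, the response $Y_i$ has distribution function $F^{X_i}$.

**(A3) On the kernel.** $K$ is measurable and $\kappa\mathbf 1_{[0,c]}\le K\le\mathbf 1_{[0,1]}$.

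**(A4) On the locating functions.** All the spaces $V_x$ lie in one deterministic $k$-dimensional space $V$ of measurable functions. Within $V$, they may depend measurably on $x$ and on the whole sample.

**(A5) On the bandwidth.** The sequence $h=h_n$ is deterministic, $h_n\to0$, and $n\mu(B(X,h_n))\to\infty$ in probability.

We write
$$q=\gamma/\gamma',\qquad A=k^2\binom{\alpha+k}{k}.$$
The letter $C$ denotes constants depending only on $\alpha,k,\kappa,\gamma,\gamma'$.

#### 3.1.2 Comments on the hypotheses

Assumption (A1) holds for every $c$ in doubling spaces, and in particular for a projection semi-metric of finite rank $D$. In the latter case, (A5) holds for every $\mu$ as soon as $h_n\to0$ and $nh_n^D\to\infty$.

For $c=1$, (A1) is the equal radius Besicovitch property, by which Aldaz [2] characterized the uniform $L^1$ boundedness of ball averages. It also holds in some non-doubling spaces, for instance in every ultrametric space. It fails for an infinite-dimensional Hilbert norm, which we do not cover. In infinite dimension the moving window rule itself need not be consistent [1].

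Assumption (A2) combines (H5)(iii) of [5] with a version of its (H2) for all measurable sets instead of balls. Independent identically distributed pairs satisfy it with $q=1$. It allows past responses to influence future covariates, and it allows stationary ergodic processes that are not mixing. An example of the latter is independent sampling that alternates, with a random phase, between two distinct laws comparable to $\mu$.

Assumption (A3) includes the uniform kernel, with $c=1$, and the quadratic kernel of [5], with $c<1$.

Assumption (A4) holds with $k=2$ when $\rho(z,x)=\Theta(z)-\Theta(x)$ for any measurable functional $\Theta$. The simulation in [5] uses this form. A data-driven $\Theta$ is covered if it is selected from a fixed finite-dimensional space. Local polynomials of any degree on $\mathbb R^D$ are also covered. The choice $\rho=d$ is in general not covered.

**Theorem 1.** *Assume (A1)–(A4), and let $p\ge2$.*

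*(i) For every $n$ and every measurable $G$,*
$$\mathbb E\Big(\sum_jW_j(X)\,|G(X_j,Y_j)|\Big)^p\le\frac{8A}{\kappa q^2}\,\mathbb E|G(X,Y)|^p .$$

*(ii) If (A5) also holds and $\mathbb E|g(Y)|^p<\infty$, then $\mathbb E|\widehat m_g(X)-m_g(X)|^p\to0$.*

For the uniform kernel, (A1) is necessary if a bound of type (i) is to hold for all laws and all admissible $V_x$. Suppose that $B(z,h)$ contains $a\ge2$ points at mutual distances exceeding $h$. Let $\mu$ be uniform on these points and $z$, let $G$ be the indicator of $z$, and let $V_x$ consist of the constants. With independent data, the weighted sum tends to $1/2$ at each of the $a$ points. For $p=2$ the constant in (i) is therefore at least $a/4$. Thus, for this kernel, the $L^2$ bound holds on exactly the same spaces as for the local constant estimator.

**Corollary 1.** *Assume (A1)–(A5).*

*(i) If $F^x$ is continuous for $\mu$-almost every $x$ and $h_J\to0$, then $\sup_y|\widehat F^X(y)-F^X(y)|\to0$ in probability.*

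*(ii) If $h_J=0$, $s\ge1$ and $\mathbb E|Y|^{2s}<\infty$, then the Wasserstein distance of order $s$ between $\widehat F^X$ and $F^X$ tends to zero in probability.*

The proof of Theorem 1 replaces (1.1) by a bound on leverages. For a finite family $\mathbf z=(z_t)$ of points, define

$$\ell(x;\mathbf z)=\sup_{f\in V,\ f(x)=1}\Big(1+\sum_{t:\,d(z_t,x)\le ch}f(z_t)^2\Big)^{-1},\qquad \ell_n(x)=\ell(x;X_1,\dots,X_n).$$

This quantity lies in $(0,1]$ and can only decrease when points are added. The first lemma is the key step.

**Lemma 1.** *Consider a finite graph with no independent set of more than $\alpha$ vertices. Let the functions $f_i$, one for each vertex $i$, belong to a space of functions on the vertices of dimension at most $k$, and let $f_i(i)=1$. Then*
$$\sum_i\Big(1+\sum_{j\sim i}f_i(j)^2\Big)^{-1}\le A .$$

For $f_i\equiv1$, the left side is the sum in the Caro–Wei inequality, and our proof starts from the random ordering proof of that inequality [3]. The new feature is that each vertex may choose its own function.

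**Lemma 2.** *Under (A3) and (A4), $\sum_jW_j(x)^2\le(2/\kappa)\,\ell_n(x)$. Moreover, $\ell_n(x)=1$ if the window is empty.*

**Lemma 3.** *Under (A1), (A2) and (A4), every measurable $G\ge0$ satisfies*
$$\mathbb E\Big[\ell_n(X)\sum_{j:\,d(X_j,X)\le h}G(X_j,Y_j)\Big]\le\frac{4A}{q^2}\,\mathbb EG(X,Y).$$

Let $\mathcal N(h)$ be the least number of balls of radius $h$ whose union has $\mu$-measure one.

**Lemma 4.** *Assume (A1)–(A4). Let $|\varepsilon|\le1$ satisfy $\int\varepsilon(x,y)\,dF^x(y)=0$ for all $x$, and put $R_n=\sum_jW_j(X)\varepsilon(X_j,Y_j)$.*

*(i) Under (A5), $\mathbb E\ell_n(X)\to0$ and $\mathbb ER_n^2\to0$.*

*(ii) For $n\ge2$, $\mathbb E\ell_n(X)\le C\mathcal N(h)/n$ and $\mathbb ER_n^2\le C\mathcal N(h)\log n/n$.*

### 3.2 Rate of convergence

**Theorem 2.** *Assume (A1)–(A4), and let $h_J=0$ and $n\ge2$. Fix $y$, and suppose that $|F^x(y)-F^z(y)|\le L\,d(x,z)^b$ for all $x,z$, where $0<b\le1$. Then*
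$$\mathbb E\big(\widehat F^X(y)-F^X(y)\big)^2\le2L^2h^{2b}+C\,\frac{\mathcal N(h)\log n}{n}.$$
*The logarithm can be omitted if the pairs are independent and identically distributed and $V_x$ does not depend on the responses.*

Suppose that $\mu(B(x,h))\ge\phi(h)$ on the support of $\mu$. Take a maximal set of support points at mutual distances exceeding $h$. By (A1), their balls of radius $h$ overlap at most $\alpha$ times, so $\mathcal N(h)\le\alpha/\phi(h)$. We thus obtain the familiar rate $h^b+\sqrt{\log n/(n\phi(h))}$, without conditions such as (H4) and (H7)(i), (iii) of [5]. Our bound is in quadratic mean at a random point, not uniform in $x$.

## 4 On two unfavourable designs

In this section $\mathcal F=\mathbb R$, $\rho(z,x)=z-x$, and the pairs are independent and identically distributed. We write $\widehat m$ for $\widehat m_g$ with $g(y)=y$.

**Theorem 3.** *Let $K$ satisfy (A3) and let $h_n\to0$. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(t)=o(t^2)$ as $t\to\infty$. There is a law of $(X,Y)$ with $X$ bounded, $Y\ge0$ and $\mathbb EY+\mathbb E\psi(Y)<\infty$, for which $\widehat m(X)\to\infty$ in probability along a subsequence.*

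The mechanism is that a distant group of observations, of relative mass $\tau^2$, can receive total weight of order $\tau$. Theorems 1 and 3 have three consequences in this setting, when $h_n\to0$ and $nh_n\to\infty$.

1. For $p\ge1$, the rule is universally consistent in $L^p$ **if and only if $p\ge2$**.
2. Stone's condition (1.1) fails for the design of Theorem 3, since otherwise $\mathbb E\widehat m(X)$ would be bounded.
3. The exponent $2s$ in Corollary 1(ii) is optimal, as is seen by taking $Y^{1/s}$ as the response. For weights satisfying Stone's conditions, a moment of order $s$ is enough (Dombry et al. [11]).

The bandwidth in Theorem 1 cannot be replaced by a nearest neighbour distance.

**Theorem 4.** *Let $K=\mathbf 1_{[0,1]}$, and let $h$ be the distance from $x$ to its $\nu_n$-th nearest neighbour, where $2\le\nu_n=o(n)$. There is a law of $X$ on $[0,1]$ such that, along a subsequence and with probability tending to one, the weights $W_j(X)$ put all their mass on the nearest neighbour of $X$.*

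If $Y$ is uniform on $[0,1]$ and independent of $X$, and $h_J=0$, then $\sup_y|\widehat F^X(y)-F^X(y)|\ge1/2$ on that event. The plain average over the same $\nu_n$ neighbours is universally consistent when $\nu_n\to\infty$ [20].

## References

[1] C. Abraham, G. Biau and B. Cadre. On the kernel rule for function classification. *Ann. Inst. Statist. Math.*, **58**:619–633, 2006.

[2] J.M. Aldaz. A characterization of the uniform strong type (1,1) bounds for averaging operators. arXiv preprint.

[3] N. Alon and J.H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[4] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.*, **74**:97–114, 2008.

[5] S. Ayad, A. Laksaci, S. Rahmani and R. Rouane. Local linear modelling of the conditional distribution function for functional ergodic data. *Math. Model. Anal.*, **27**(3):360–382, 2022.

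[6] J. Barrientos-Marin, F. Ferraty and P. Vieu. Locally modelled regression and functional data. *J. Nonparametr. Stat.*, **22**:617–632, 2010.

[7] A. Block, Y. Dagan, N. Golowich and A. Rakhlin. Smoothed online learning is as easy as statistical learning. *Conference on Learning Theory*, 2022.

[8] F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

[9] S. Das and D.N. Politis. Nonparametric estimation of the conditional distribution at regression boundary points. arXiv:1704.00674, 2017.

[10] L. Devroye and T.J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.*, **8**:231–239, 1980.

[11] C. Dombry, T. Modeste and R. Pic. Stone's theorem for distributional regression in Wasserstein distance. arXiv preprint, 2023.

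[12] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Math.*, **2**:463–470, 1935.

[13] J. Forster and M.K. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, **64**:76–102, 2002.

[14] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[15] N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. *J. ACM*, **71**, 2024.

[16] B.E. Hansen. Nonparametric estimation of smooth conditional distributions. Manuscript, University of Wisconsin, 2004.

[17] M. Kohler. Universal consistency of local polynomial kernel regression estimates. *Ann. Inst. Statist. Math.*, **54**:879–899, 2002.

[18] D.H. Matsuoka and H. da Silva Torrent. Strong consistency of the local linear estimator for a generalized regression function with dependent functional data. arXiv:2603.04690, 2026.

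[19] B. Seifert and T. Gasser. Finite-sample variance of local polynomials: analysis and solutions. *J. Amer. Statist. Assoc.*, **91**:267–275, 1996.

[20] C.J. Stone. Consistent nonparametric regression. *Ann. Statist.*, **5**:595–645, 1977.

## Appendix

### A.1 Preliminary technical lemmas

*Proof of Lemma 1.* Put $s_i=\sum_{j\sim i}f_i(j)^2$. Attach independent standard exponential variables $E_i$ to the vertices, and let
$$I=\{i:\ k^2f_i(j)^2E_i<E_j\text{ for all } j\sim i\}.$$
Then
$$\mathbb P(i\in I)=\mathbb Ee^{-k^2s_iE_i}=\frac1{1+k^2s_i}\ge\frac{1}{k^2(1+s_i)} .$$

Suppose that $I$ contains a clique $Q$ of $k+1$ vertices. The matrix $\big(f_i(j)\sqrt{E_i/E_j}\big)_{i,j\in Q}$ has unit diagonal, and its other entries are smaller than $1/k$ in absolute value. It is strictly diagonally dominant, hence invertible. But it is similar to $(f_i(j))_{i,j\in Q}$, whose rank is at most $k$. This is a contradiction.

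By the Erdős–Szekeres bound [12], every graph on $\binom{\alpha+k}{k}$ vertices has a clique of size $k+1$ or an independent set of size $\alpha+1$. Hence $|I|<\binom{\alpha+k}{k}$ almost surely. Taking expectations proves the lemma. □

The next step is the usual exchangeability argument for leverages, as in [13].

**Lemma A.1.** *Assume (A1) and (A4). If $Z_0,\dots,Z_r$ are independent with law $\mu$, then for every $z$,*
$$\mathbb E\big[\ell(Z_0;Z_1,\dots,Z_r)\,\mathbf 1\{Z_0\in B(z,h)\}\big]\le A/(r+1).$$

*Proof.* Take as vertices the indices $i$ with $Z_i\in B(z,h)$, and join distinct $i,j$ when $d(Z_i,Z_j)\le ch$. By (A1), independent sets have at most $\alpha$ elements. Discarding the points outside $B(z,h)$ can only increase the leverages. Lemma 1, followed by a supremum over each $f_i$, gives
$$\sum_{i=0}^r\ell\big(Z_i;(Z_j)_{j\ne i}\big)\mathbf 1\{Z_i\in B(z,h)\}\le A .$$
All $r+1$ terms have the same expectation. □

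We now place the dependent sample between two independent ones. Embedding dominated data in an independent sample is an idea from smoothed online learning [7, 15].

**Lemma A.2.** *Under (A2), the sample can be realized as $(X_t',Y_t')_{t\in S}$, taken in increasing order of $t$, with the following properties.*

*(a) The pairs $(X'_t,Y'_t)_{t\ge1}$ are independent copies of $(X,Y)$, and are independent of an auxiliary sequence $U=(U_t)$.*

*(b) $S^-\subset S\subset\{1,\dots,T\}$, where $S^-$ and $T\ge n$ are functions of $U$.*

*(c) $\sigma=|S^-|$ is binomial $(n,q)$, and $\mathbb E(T\mid\sigma)\le2n/q$.*

*(d) The event $\{t\in S\}$ is determined by $U$, $(X'_s)_{s\le t}$ and $(Y'_s)_{s<t}$.*

*Proof.* Let the $U_t$ be independent and uniform on $[0,\gamma']$. Suppose that $i-1$ pairs have been accepted before time $t$. Let $\pi$ be the $\mu$-density of $X_i$ given that the past equals these pairs, in a version with $\gamma\le\pi\le\gamma'$. Accept $t$ if $U_t\le\pi(X'_t)$.

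This is rejection sampling, and the decision does not involve $Y_t'$. The set $S$ of the first $n$ accepted indices therefore yields the law of the sample, and (d) holds.

An index with $U_t\le\gamma$ is always accepted. Let $S^-$ consist of such indices in $\{1,\dots,n\}$, and let $T$ be the $n$-th such index. Then (b) holds, $\sigma$ is binomial $(n,q)$, and $\mathbb E(T\mid\sigma)=n+(n-\sigma)/q\le2n/q$. □

From now on we use this realization, with $(X,Y)$ independent of it. Put
$$\ell^-(x)=\ell\big(x;(X'_t)_{t\in S^-}\big),\qquad\mathcal T(x)=\{t\le T:d(X_t',x)\le h\},\qquad N(x)=|\mathcal T(x)| .$$
Then $\ell_n\le\ell^-$. We shall also use $\mathbb E(1+\sigma)^{-1}\le1/(nq)$. Let $\mathcal H$ be the $\sigma$-field generated by $U$ and all the $X'_t$.

The last lemma is a self-normalized bound. For arbitrary adaptive designs, such bounds fail already in dimension two [8]. Here the coupling confines the covariates to a list known in advance.

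**Lemma A.3.** *Assume (A2)–(A4), and let $\varepsilon$ be as in Lemma 4. Fix $x$. Write $\varepsilon_t=\varepsilon(X'_t,Y'_t)$ and $v_t(f)=K(d(x,X'_t)/h)f(X'_t)$. Then*
$$\Delta=\sup\Big\{\Big|\sum_{t\in S}v_t(f)_+\,\varepsilon_t\Big|:\ f\in V,\ \sum_{t\in S}v_t(f)^2=1\Big\},$$
*with $\sup\emptyset=0$, satisfies $\mathbb E(\Delta^2\mid\mathcal H)\le C\log(2+N(x))$.*

*Proof.* Condition on $\mathcal H$, and assume that $N=N(x)\ge1$. The linear forms $v_t$ are now fixed, and they vanish for $t\le T$ outside $\mathcal T=\mathcal T(x)$.

We build a finite family $\mathcal U\subset\mathbb R^{\mathcal T}$. Choose indices $t_1,\dots,t_r\in\mathcal T$, with $r\le k$, whose forms are linearly independent. Choose also multiples $a_1,\dots,a_r$ of $1/(kN)$ in $[-1,1]$. Set $u_t=\sum_i\beta_{ti}a_i$ if $v_t=\sum_i\beta_{ti}v_{t_i}$, and set $u_t=0$ if $v_t$ is outside the span of the $v_{t_i}$. The family of all such vectors $u$ is $\mathcal H$-measurable, and
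$$|\mathcal U|\le\big((N+1)(2kN+1)\big)^k.$$

Let $f$ be as in the supremum. Among the forms $v_t$, $t\in S\cap\mathcal T$, choose a basis of their span with maximal absolute determinant (a barycentric spanner [4]). By Cramer's rule, $|\beta_{ti}|\le1$ for all $t\in S\cap\mathcal T$. Rounding the values $v_{t_i}(f)\in[-1,1]$ gives $u\in\mathcal U$ with $|u_t-v_t(f)|\le1/N$ on $S\cap\mathcal T$. Define
$$M_u=\sum_{t\in S\cap\mathcal T}(u_t)_+\varepsilon_t,\qquad D_u=\sum_{t\in S\cap\mathcal T}u_t^2 .$$
Then $D_u\le4$ and $\big|\sum_{t\in S}v_t(f)_+\varepsilon_t\big|\le1+|M_u|$.

Given $\mathcal H$, the $\varepsilon_t$ are independent and centred, and $\mathbf 1\{t\in S\}$ is predictable by Lemma A.2(d). For each fixed $u$, Hoeffding's lemma gives
$$\mathbb E\big(e^{\theta M_u-\theta^2D_u/2}\mid\mathcal H\big)\le1\qquad(\theta\in\mathbb R).$$
Taking $\theta=\pm a/4$ and a union bound, we obtain $\mathbb P(\Delta>1+a\mid\mathcal H)\le2|\mathcal U|e^{-a^2/8}$ for $a>0$. Integration completes the proof. □

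### A.2 Proofs of main results

*Proof of Lemma 2.* If $x$ is not regular, some $f\in V$ vanishes on the window and has $f(x)=1$. Then $\ell_n(x)=1$ and the bound is trivial. This includes the empty window.

If $x$ is regular, put $\lambda=\sum_jK_jf_x(X_j)^2>0$. By (2.1), $f_x(x)=\lambda$. Using $f=f_x/\lambda$ in the definition of $\ell_n$, together with (A3), gives
$$\ell_n(x)\ge\Big(1+\frac1{\kappa\lambda}\Big)^{-1}\ge\frac\kappa2\min(1,\lambda).\tag{A.1}$$
Since $K_j\le1$, we have $\sum_jw_j^2\le\lambda$. Since $\sum_j(w_j)_+\ge1$, we have $W_j\le(w_j)_+$. Finally $\sum_jW_j^2\le1$. Hence $\sum_jW_j^2\le\min(1,\lambda)$, and (A.1) concludes. □

*Proof of Lemma 3.* We prove the stronger inequality
$$\mathbb E\Big[\ell^-(X)\sum_{t\in\mathcal T(X)}G(X'_t,Y'_t)\Big]\le\frac{4A}{q^2}\,\mathbb EG(X,Y).\tag{A.2}$$
Condition on $U$ and fix $t\le T$. Bound $\ell^-(X)$ by the leverage computed from $S^-\setminus\{t\}$. The latter is independent of $(X'_t,Y'_t)$. By Lemma A.1 with $z=X'_t$, the index $t$ contributes at most $A\,\mathbb EG(X,Y)/\max(\sigma,1)$. It remains to note that
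$$\mathbb E\frac{T}{\max(\sigma,1)}\le\frac{2n}{q}\,\mathbb E\frac2{1+\sigma}\le\frac4{q^2}.\qquad\square$$

*Proof of Lemma 4.* Fix $x$. If $x$ is regular, then
$$\Big|\sum_jW_j\varepsilon(X_j,Y_j)\Big|\le\Big|\sum_j(w_j)_+\varepsilon(X_j,Y_j)\Big|\le\sqrt\lambda\,\Delta,$$
because $f_x\in V$ and $\sum_jw_j^2\le\lambda$. The left side is also at most one. By (A.1), its square is at most $(2/\kappa)\ell^-(x)(1+\Delta^2)$. This bound holds at non-regular points too, since there $\ell^-(x)=1$. Lemma A.3 now gives
$$\mathbb E(R_n^2\mid\mathcal H,X)\le\min\big\{1,\ C\ell^-(X)\log(2+N(X))\big\}.\tag{A.3}$$

(i) By (A.2) with $G=1$, the product $\ell^-(X)N(X)$ is bounded in probability. Given $X$, the count $N(X)$ dominates a binomial variable with parameters $n$ and $\mu(B(X,h))$. By (A5), $N(X)\to\infty$ in probability. Therefore $\ell^-(X)\log(2+N(X))\to0$ in probability, and both claims follow by bounded convergence.

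(ii) Summing Lemma A.1 over a cover gives $\mathbb E(\ell^-(X)\mid U)\le A\mathcal N(h)/(1+\sigma)$, which proves the first bound. For the second, use (A.3), the inequality $N(X)\le T$, and Jensen's inequality $\mathbb E(\log(2+T)\mid\sigma)\le\log(2+2n/q)$. □

*Proof of Theorem 1.* (i) Write $G_j=G(X_j,Y_j)$. Jensen's inequality, the Cauchy–Schwarz inequality and Lemma 2 give
$$\Big(\sum_jW_j|G_j|\Big)^p\le\Big(\sum_jW_j|G_j|^{p/2}\Big)^2\le\frac2\kappa\,\ell_n(X)\sum_{j:\,d(X_j,X)\le h}|G_j|^p .$$
Apply Lemma 3.

(ii) Fix $\eta>0$. Choose a bounded $\tilde g$ with $\|g(Y)-\tilde g(Y)\|_p\le\eta$. Then $\|m_g(X)-m_{\tilde g}(X)\|_p\le\eta$ as well. The function $m_{\tilde g}$ is Borel for $d$, so there is a bounded $d$-Lipschitz function $f$ with $\|m_{\tilde g}(X)-f(X)\|_p\le\eta$. We decompose
$$\begin{aligned}\widehat m_g(X)-m_g(X)={}&\sum_jW_j\big[(g-\tilde g)(Y_j)+(m_{\tilde g}-f)(X_j)\big]+(f-m_g)(X)\\&+\Big[\sum_jW_jf(X_j)-f(X)\Big]+\sum_jW_j\big[\tilde g(Y_j)-m_{\tilde g}(X_j)\big].\end{aligned}$$

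By (i), the first two terms have $L^p$ norm at most $C\eta$, for all $n$. The third is at most $\operatorname{Lip}(f)h$ in absolute value unless the window is empty. That event has probability at most $\mathbb E\ell_n(X)$, which tends to zero. The fourth tends to zero in $L^2$ by Lemma 4(i). The last two terms are uniformly bounded, so they tend to zero in $L^p$. Now let $\eta\to0$. □

*Proof of Corollary 1.* First let $h_J=0$. Apply Theorem 1(ii) to the indicators of $(-\infty,y]$ for rational $y$, and, for part (ii), to $g(y)=|y|^s$. Every subsequence has a further subsequence along which, almost surely, the window is eventually nonempty and all these estimates converge.

Along it, $\widehat F^X$ converges weakly to $F^X$. If $F^X$ is continuous, the convergence is uniform by Pólya's theorem. In part (ii), weak convergence and convergence of the $s$-th absolute moments give Wasserstein convergence.

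Smoothing by $J$ is a convolution. It does not increase the supremum norm, and its effect on the uniformly continuous function $F^X$ vanishes uniformly as $h_J\to0$. □

*Proof of Theorem 2.* Take $\varepsilon(z,y')=\mathbf 1\{y'\le y\}-F^z(y)$. On a nonempty window the error is at most $Lh^b+|R_n|$. On an empty window it is at most $1=\ell_n(X)$. Lemma 4(ii) gives the stated bound.

In the independent case, conditioning on the covariates gives $\mathbb ER_n^2\le\frac14\mathbb E\sum_jW_j^2\le C\,\mathbb E\ell_n(X)$, which removes the logarithm. □

*Proof of Theorem 3.* Replacing $\psi(t)$ by $\psi(t)+t$, we may assume that $\psi(t)\ge t$. For $l\ge1$, choose $y_l$ so large that $\tau_l=l/y_l$ satisfies
$$\tau_l\le\kappa^2/24,\qquad\tau_l^2\psi(y_l)\le2^{-l}.$$
Let the $\zeta_l$ be independent. Each takes the values $\pm1$ with probability $(1-\tau_l^2)/2$ each, and the values $\pm1/\tau_l$ with probability $\tau_l^2/2$ each. Put
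$$X=\sum_la_l\zeta_l,\qquad Y=\sup_ly_l\mathbf 1\{|\zeta_l|>1\},\qquad a_l=c\,\tau_lh_{n_l}/4 .$$
Whatever the integers $n_l$, we have $\mathbb E\psi(Y)\le\psi(0)+\sum_l2^{-l}<\infty$.

*Choice of the subsequence.* The partial sum $\sum_{i<l}a_i\zeta_i$ takes finitely many values, which we call *bases*. Observations with the same base form a *cluster*. Having chosen $n_1,\dots,n_{l-1}$, take $n_l>n_{l-1}$ so large that:

- distinct bases are more than $2h_{n_l}$ apart;
- $h_{n_l}\le\tau_{l-1}a_{l-1}$, if $l\ge2$;
- with probability at least $1-1/l$, every cluster of a sample of size $n_l$ is nonempty and contains each value of $\zeta_l$ with a frequency between half and twice its probability.

The second condition gives $\sum_{i>l}a_i|\zeta_i|\le\tau_la_l$. Hence $X$ is bounded, and each point lies within $ch_{n_l}/2$ of its base. At sample size $n_l$, the window of $X$ is exactly its cluster, and $\kappa\le K_j\le1$ there.

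*Computation of the weights.* We work on the event where the frequency condition holds and the test point has $|\zeta_l|=1$. Its probability tends to one. By symmetry, suppose that the test point has $\zeta_l=1$. Write $\tau=\tau_l$, and measure positions from the base in units of $a_l$. The test point is at $u$ with $|u-1|\le\tau$. Each covariate $z_j$ of the cluster is within $\tau$ of one of the values $\pm1$, $\pm1/\tau$.

Put $p_j=K_j/\sum_iK_i$. Each of the groups $\pm1$ has $p$-mass at least $\kappa/8$. Each of the groups $\pm1/\tau$ has $p$-mass between $\kappa\tau^2/4$ and $\tau^2/\kappa$. The $p$-mean $\bar z$ and the $p$-variance $v$ therefore satisfy
$$|\bar z|\le2,\qquad u-\bar z\ge\frac\kappa4-2\tau-\frac\tau\kappa\ge\frac\kappa8,\qquad\frac\kappa{32}\le v\le\frac8\kappa .$$
For the lower bound on $v$, note that one of the groups $\pm1$ is at distance at least $1/2$ from $\bar z$.

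The signed weights are
$$w_j=p_j\Big(1+\frac{(u-\bar z)(z_j-\bar z)}{v}\Big),$$
so that $\sum_j|w_j|\le1+|u-\bar z|/\sqrt v\le1+4\sqrt{32/\kappa}$. In the group $+1/\tau$ we have $z_j-\bar z\ge1/(2\tau)$. Its weights are thus positive, with total at least
$$\frac{\kappa\tau^2}4\cdot\frac\kappa8\cdot\frac1{2\tau}\cdot\frac\kappa8=\frac{\kappa^3\tau}{512}.$$
The responses in this group are at least $y_l$, and all other responses are nonnegative. Since $\tau y_l=l$,
$$\widehat m(X)\ge\frac{\kappa^3\,l}{512\,\big(1+4\sqrt{32/\kappa}\big)}\longrightarrow\infty.\qquad\square$$

*Proof of Theorem 4.* Put $X=\sum_l\xi_l$ with $\xi_l=a_l(12n_l)^{-I_l}$, where the $I_l$ are independent and uniform on $\{1,\dots,n_l^3\}$. Define bases and clusters from $\sum_{i<l}\xi_i$ as before, and let $b_l$ be the number of bases.

Choose $n_l>n_{l-1}$ with $b_l\nu_{n_l}/n_l\le1/l$. Take $a_1=1$. For $l\ge2$, choose $a_l>0$ so small that distinct bases are at least $2a_l$ apart and
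$$a_l\le\tfrac12a_{l-1}(12n_{l-1})^{-n_{l-1}^3}.$$
Then $X\in[0,1]$, and the position of a point relative to its base lies in $[\xi_l,2\xi_l]\subset(0,a_l)$.

Write $n=n_l$ and $\nu=\nu_n$. The $n+1$ values of $I_l$, for the sample and the test point, are distinct except with probability at most $1/n$. When they are distinct, at most $b_l\nu$ of the points have fewer than $\nu$ points below them in their cluster. By exchangeability, with probability at least $1-1/n-1/l$, the values are distinct and the test point has at least $\nu$ points below it in its cluster.

On this event, consecutive positions in a cluster have ratio at least $6n$. Let $x_0$ be the position of the test point, and let $x_1>\dots>x_\nu$ be the next lower positions. These are its $\nu$ nearest neighbours, since higher points and other clusters are more than $x_0$ away. With $\bar x$ their mean, we have
$$x_0-\bar x\ge5x_1,\qquad\sum_{i=1}^\nu(x_i-\bar x)^2\le2x_1^2,\qquad\bar x-x_j\ge\frac{x_1}{2\nu}\quad(j\ge2).$$
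Hence, for every $j\ge2$,
$$w_j=\frac1\nu+\frac{(x_0-\bar x)(x_j-\bar x)}{\sum_i(x_i-\bar x)^2}\le\frac1\nu-\frac5{4\nu}<0 .$$
Only the weight of the nearest neighbour survives the deletion. □
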